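\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\SDEF}{SDEF}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title{Efficient Estimation of Volume-Typical Ising Models\\ by the Log-Determinant Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much is lost when the likelihood of an Ising model is replaced by the log-determinant surrogate, used without ridge or penalty. We answer this for all but a vanishing fraction of the fully connected models on $p$ nodes, counted by volume in the marginal polytope. The population limit of the estimate is within Kullback--Leibler divergence $(\log p)^{O(1)}/p$ of the true model. With $p^{7/4+\epsilon}\le n\le p^{3-\epsilon}$ observations, its Kullback--Leibler risk is $(1+o(1))\,d/(2n)$, where $d$ is the number of parameters. No estimator, whatever its running time, improves the constant on more than a vanishing fraction of models. The estimate costs one matrix inversion. The same models are so strongly coupled that, for $n\le\exp(p^{1-\epsilon})$, the pseudo-likelihood has no maximizer with high probability, and nodewise logistic regression with any $\ell_1$ penalty above $\exp(-p^{1-\epsilon})$ has relative error tending to one.
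\end{abstract}

\section{Introduction}

Markov random fields describe the joint behavior of many variables through their interactions, and they are fitted to data in fields ranging from neuroscience to protein science. When the variables are discrete, evaluating the likelihood requires a sum over exponentially many states. In practice some other objective is optimized. We would like to know when this substitution is harmless, especially if the interactions are strong.

Let $X\in\{-1,1\}^p$ follow an Ising model with parameter $\theta^*\in\mathbb R^d$, $d=p(p+1)/2$, and let $\mathcal D$ consist of $n$ independent copies of $X$. For fixed $p$ and growing $n$, the maximum likelihood estimate has Kullback--Leibler loss about $d/(2n)$. The question in this paper is whether a tractable estimate attains this value when $p$ grows and the couplings are unbounded.

Two kinds of substitute are in common use. The first is the pseudo-likelihood \cite{besag,rwl}, together with other methods based on the conditional law of one node \cite{bresler,vuffray,km}. Their general guarantees are exponential in the width, the largest $\ell_1$ norm of the couplings at a node. Larger widths can be handled under functional inequalities or bounds on the local fields \cite{khr,gm}, for instance in the Sherrington--Kirkpatrick model up to inverse temperature of order $\sqrt{\log p}$ \cite{ck}. With unlimited computation, $O(p^2)$ observations suffice to learn any Ising model to fixed accuracy in total variation \cite{dmr}. The second kind replaces the log-partition function by a convex surrogate \cite{wrong}. Banerjee et al.\ \cite{banerjee} used the log-determinant relaxation of \cite{wj06}. Kolar and Xing \cite{kx} tightened it with cycle inequalities and obtained a rate of convergence to the best parameter for the surrogate. They left open how far that parameter is from $\theta^*$. No general answer can be expected, since recovering parameters from mean parameters is intractable in the worst case \cite{bgs,montanari}. Without its ridge, the log-determinant estimate is the mean-field inversion of statistical physics \cite{kappen,sm}. It is usually regarded as a weak-coupling approximation, inferior to the pseudo-likelihood at strong coupling \cite{ae}.

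Here we study typical models, meaning those whose mean parameters fill all but a vanishing fraction of the volume of the marginal polytope. These models are dense and have width at least $p^{2-o(1)}$. We prove three things about them, for the surrogate without ridge or penalty. First, the approximation error vanishes: the best surrogate model is within divergence $(\log p)^{O(1)}/p$ of the truth (Theorem \ref{thm:approx}). Second, for $p^{7/4+\epsilon}\le n\le p^{3-\epsilon}$ the estimate has risk $(1+o(1))d/(2n)$, which is optimal among all estimators, including the constant (Theorem \ref{thm:main}). In particular, $O(p^2)$ observations and one matrix inversion learn a typical model to any fixed accuracy in total variation. Third, the usual ranking of the methods is reversed. The surrogate has vanishing relative parameter error from $p^{1+\epsilon}$ observations, while the pseudo-likelihood still has no maximizer at $\exp(p^{1-\epsilon})$ observations (Theorem \ref{thm:pl}).

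The closest earlier work is geometric. Avis, Devroye and Deza \cite{add} compared the volume of the cut polytope, which is a copy of the marginal polytope, with that of its semidefinite relaxation. The preprint \cite{kendall} shows that the ratio tends to one. Our argument recovers this fact on the way, and we claim no novelty for it. It says that a typical correlation matrix comes from some Ising model; our concern is to identify that model and to estimate it. The second moment computation below follows the pattern used for the symmetric binary perceptron \cite{apz}, and the freezing behind Theorem \ref{thm:pl} is the analogue of that found in \cite{px,als}. Bounding a risk from below through mutual information, for most parameters at once, goes back to \cite{rissanen,cb,ho}.

\section{Preliminaries}

This section fixes the model, the relaxation, and the meaning of a typical model.

\textbf{Markov random fields.} Put $N=p+1$ and $x_0=1$, so that node parameters become couplings to node $0$. The model is
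$$P_\theta(x)=\exp\Big(\sum_{0\le u<v\le p}\theta_{uv}x_ux_v-A(\theta)\Big),$$
with mean parameters $\eta_{uv}=\E[x_ux_v]$. We identify $\eta$ with the $N\times N$ matrix $\Sigma=\E[xx^T]$, which has unit diagonal. Multiplying $x$ by a random sign gives a symmetric law on $\{-1,1\}^N$. This preserves $\Sigma$ and all divergences, and adds $\log2$ to the entropy. We work with the symmetric law in the proofs.

\textbf{Log-partition function.} The marginal polytope $\mathcal M$ is the set of all realizable $\eta$. The map $\nabla A$ is a bijection from $\mathbb R^d$ onto the interior of $\mathcal M$, and $A(\theta)=\langle\theta,\eta\rangle+H(P_\theta)$ at $\eta=\nabla A(\theta)$, where $H$ is the entropy \cite{wj08}.

\textbf{Log-determinant relaxation.} The set $\SDEF_1=\{\eta:\Sigma\succeq0\}$ contains $\mathcal M$. We use the surrogate
\begin{equation}\label{eq:B}
B(\theta)=p\log2+\max_{\eta\in\SDEF_1}\Big\{\langle\theta,\eta\rangle+\tfrac12\log\det\Sigma\Big\}.
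\end{equation}
The version in \cite{wj06,banerjee,kx} adds $1/3$ to the last $p$ diagonal entries of $\Sigma$ and has another additive constant, which makes it an upper bound on $A$. Our results concern \eqref{eq:B}, without this ridge.

\textbf{Typical models.} Let $\nu$ be an integer with $N+1\le\nu=O(N)$. Let $\pi$ be the probability density on $\SDEF_1$ proportional to $(\det\Sigma)^{(\nu-N-1)/2}$. It is the law of $V^TV$, where the columns $v_1,\dots,v_N$ of $V$ are independent uniform unit vectors in $\mathbb R^\nu$ \cite[Section 5.1]{muirhead}. A statement holds for \emph{typical models} if it holds, uniformly, on a subset of the interior of $\mathcal M$ whose $\pi$-probability tends to one. For $\nu=N+1$ the density is constant, and such a subset fills all but a vanishing fraction of the volume of $\mathcal M$. Larger $\nu$ gives more weakly coupled models. We write
$$\alpha=N/\nu,\qquad c_\alpha=\tfrac12\big(\alpha-\log(1+\alpha)\big).$$

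\textbf{Notation.} All limits are as $p\to\infty$. Positive constants $c,C$ may change from line to line and depend only on the bound on $\nu/N$. The symbol $\Ot$ hides powers of $\log N$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$. We write $|\cdot|$, $\|\cdot\|$ and $\fro{\cdot}$ for the Euclidean, operator and Frobenius norms.

\section{Parameter estimation}

Let $\hat\eta^n$ be the empirical mean parameter and $\hat\Sigma$ the corresponding matrix. We estimate $\theta^*$ by maximizing the surrogate log-likelihood $\langle\theta,\hat\eta^n\rangle-B(\theta)$. Algorithm \ref{alg} does so in $O(np^2+p^3)$ arithmetic operations. Its test on $\hat\Sigma$ only keeps the risk finite.

\begin{algorithm}[h]
\caption{Log-determinant estimate}\label{alg}
\begin{algorithmic}[1]
\STATE $\hat\Sigma\leftarrow n^{-1}\sum_{i=1}^n x^{(i)}x^{(i)T}$
\STATE if $\hat\Sigma\succeq N^{-6}I$, return $\hat\theta^n_{uv}=-(\hat\Sigma^{-1})_{uv}$ for $u<v$; otherwise return $\hat\theta^n=0$
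\end{algorithmic}
\end{algorithm}

For $\Sigma\succ0$ define the Ising model $Q_\Sigma(x)=Z^{-1}\exp(-\frac12x^T\Sigma^{-1}x)$ on $\{-1,1\}^N$. For a symmetric matrix $F$, put
$$z=\Sigma^{-1/2}x,\qquad Y_F=z^TFz-\tr F,\qquad \Phi(F)=\log\E_{Q_\Sigma}e^{Y_F}.$$
The function $\Phi$ is convex. A law has second moment matrix $\Sigma$ exactly when every $Y_F$ has mean zero under it.

\begin{lem}\label{lem:closed}
If $\Sigma\succ0$, the maximizer of $\langle\theta,\eta\rangle-B(\theta)$ is $\theta_{uv}=-(\Sigma^{-1})_{uv}$, and its model is $Q_\Sigma$. If $\Sigma'=\Sigma^{1/2}(I+D)\Sigma^{1/2}\succ0$, then
$$\log\frac{Q_{\Sigma'}}{Q_\Sigma}=Y_{F(D)}-\Phi(F(D)),\qquad F(D)=\tfrac12\big(I-(I+D)^{-1}\big).$$
\end{lem}
\begin{proof}
By conjugate duality the maximizer is the gradient of $-\frac12\log\det\Sigma$ in $\eta$. The second claim follows from $x^T\Sigma'^{-1}x=z^T(I+D)^{-1}z$.
\end{proof}

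Since $\hat\eta^n\in\mathcal M$, the same parameter remains a maximizer if the maximum in \eqref{eq:B} is restricted to any tighter outer bound on $\mathcal M$. No cutting planes are needed.

\section{Asymptotic analysis}

There are two questions. Is the best surrogate model $Q_\Sigma$ close to the true model? And does the estimate use the sample as well as any method could? Both reduce to the behavior of quadratic forms under $Q_\Sigma$, so we begin there.

\subsection{Quadratic forms under the surrogate model}

\begin{lem}\label{lem:reg}
With $\pi$-probability tending to one, $\Sigma$ and $Q=Q_\Sigma$ satisfy the following, with deterministic error bounds. In (iii) and (v), $F$ ranges over all symmetric matrices with $\fro F=1$.
\begin{enumerate}
\item[(i)] $N^{-5}I\preceq\Sigma\preceq CI$.
\item[(ii)] $\log Z=N\log2-N/2+\frac12\log\det\Sigma+c_\alpha+\Ot(N^{-1/2})$.
\item[(iii)] $|\E_QY_F|\le e_N:=N^{-1/2}\log^CN$ and $\E_QY_F^2\le2+o(1)$.
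\item[(iv)] There is a linear space $\mathcal L$ of symmetric matrices such that every $Y_F$ agrees on the cube with some $Y_{F'}$, $F'\in\mathcal L$, and $\E_QY_{F'}^2\ge\frac12\fro{F'}^2$ on $\mathcal L$.
\item[(v)] $Q(|Y_F|>t)\le N^C\exp(-c\,t^{4/3}N^{-1/3})$ for $0\le t\le N$.
\end{enumerate}
\end{lem}

We call such a $\Sigma$ \emph{regular}.

\begin{proof}
Take $\Sigma=V^TV$ and put $\delta=\nu^{-1/2}\log\nu$. We lift $Q$ to a measure on $\mathbb R^\nu$ whose density is a product over the independent columns of $V$, and compare that measure with a Gaussian.

\emph{Step 1: the matrix $V$.} Standard bounds give $\|V\|\le C$ and $\max_{i\ne j}|\Sigma_{ij}|\le\delta$ with probability tending to one. The distance from $v_j$ to the span of the other columns is $(\Sigma^{-1})_{jj}^{-1/2}$. It is below $N^{-2}$ with probability $O(N^{-3/2})$. A union bound gives $\tr\Sigma^{-1}\le N^5$, and hence (i).

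Let $E$ have zero diagonal and entries $E_{ij}=\Sigma_{ij}^2-1/\nu$. These are inner products of the independent centered matrices $v_jv_j^T-I/\nu$, whose covariance operator has norm $O(\nu^{-2})$. In the expansion of $\E\tr E^4$, a term with four distinct indices is the trace of the fourth power of that operator, so it is $O(\nu^{-6})$. Each of the $O(N^3)$ other terms is $O(\nu^{-4})$. Thus $\|E\|=o(1)$ with probability tending to one. The Gram matrix of the $v_jv_j^T$ is then $I+\mathbf1\mathbf1^T/\nu+o(1)$ in operator norm. Since $\langle I,v_jv_j^T\rangle=1$,
\begin{equation}\label{eq:dist}
\min_{t_1,\dots,t_N}\Big\|I-\sum_jt_jv_jv_j^T\Big\|_{\mathrm F}^2=\nu-\frac{(1+o(1))N}{1+\alpha}=\frac{(1+o(1))\,\nu}{1+\alpha}.
\end{equation}
Expectations over $V$ below are unconditional. The events of this step are used only in statements about a fixed $V$.

\emph{Step 2: the lift.} Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\nu$, let $\varphi$ be the standard normal density, and put $\zeta=N^{-100}$. Let $w$ be $1/\varphi(1)$ times the uniform probability density on $\{y:||y|-1|\le\zeta\}$. Define
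$$\mu(dg)=W(g)\,\gamma(dg),\qquad W(g)=\prod_{j=1}^Nw(v_j\cdot g).$$
The matrix $O=V\Sigma^{-1/2}$ has orthonormal columns. We identify $F$ with $OFO^T$, which has the same trace and norm, and write $Y_F(g)=g^TFg-\tr F$. This is the earlier $Y_F$ evaluated at $V^Tg$. The matrices so obtained are all symmetric matrices with range in the span of $V$.

Under $\gamma$ we have $V^Tg\sim\mathcal N(0,\Sigma)$. On the support of $\mu$, this vector is within $\zeta$ of a vertex $x$ of the cube in every coordinate. Under (i), rounding it to $x$ changes its Gaussian log-density, and each $Y_F$ with $\fro F=1$, by $O(N^{-94})$. Also $|Y_F|\le3N^6$ there. It follows that
$$\mu(1)=\big(1+O(N^{-94})\big)\,2^{-N}e^{N/2}(\det\Sigma)^{-1/2}Z,$$
and that rounding $\mu/\mu(1)$ gives $Q$ up to a factor $1+O(N^{-94})$. It suffices to show that $\mu(1)=e^{c_\alpha}+\Ot(N^{-1/2})$ and to prove the moment and tail bounds for $\mu/\mu(1)$.

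\emph{Step 3: one and two points.} Write $g=r\omega$ with $|\omega|=\sqrt\nu$. Let $q$ be the cosine of the angle between $g$ and $g'$. For a uniform unit vector $v$, the densities of $v\cdot\omega$ and of $(v\cdot\omega,v\cdot\omega')$ are
$$f(y)\propto\Big(1-\frac{y^2}\nu\Big)_+^{\frac{\nu-3}2},\qquad
f_q(y,y')=\frac{\nu-2}{2\pi\nu\sqrt{1-q^2}}\Big(1-\frac{y^2-2qyy'+y'^2}{\nu(1-q^2)}\Big)_+^{\frac{\nu-4}2}.$$
For $|y|,|y'|\le\log\nu$ and $|q|\le\delta$, Taylor expansion gives
\begin{align}
f(y)&=\varphi(y)\Big(1-\frac{y^4-6y^2+3}{4\nu}+\Ot(\nu^{-2})\Big),\label{eq:f}\\
\frac{f_q(y,y')}{f(y)f(y')}&=1+qyy'+\frac12\Big(q^2-\frac1\nu\Big)(y^2-1)(y'^2-1)+\Ot(\nu^{-3/2}).\label{eq:fq}
\end{align}
The next terms in \eqref{eq:fq} are multiples of $q^3$ and $q/\nu$. They are odd in $q$, so after averaging over the signs of $y,y'$ the remainder is $\Ot(\nu^{-2})$.

Put $m(r)=\E_vw(v\cdot g)$, the average of $f(u/r)/(r\varphi(1))$ over $|u-1|\le\zeta$. The function $yf(y)$ is largest at $y^2=\nu/(\nu-2)$. Hence $m\le1+C/\nu$ and $\E\mu\le C\gamma$. Call $\{|r-1|\le\delta\}$ the thin shell and $\{|r-1|\le r_0\}$ the wide shell, where $r_0$ is a small constant. With probability tending to one, $\mu$ gives negligible mass to the complement of the first, and mass at most $e^{-cN}$ to the complement of the second. On the thin shell, \eqref{eq:f} gives
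\begin{equation}\label{eq:m}
m(r)^N=e^{\alpha(1-s^2)/2}\big(1+\Ot(\nu^{-1/2})\big),\qquad s=\frac{|g|^2-\nu}{\sqrt{2\nu}}.
\end{equation}

Put $k(g,g')=\E_v[w(v\cdot g)w(v\cdot g')]$, so that $\E[W(g)W(g')]=k^N$. Let both points lie in the wide shell. Use $1-t\le e^{-t}$ in $f_q$, sum over the four signs, and apply $\tau^2+\tau'^2\ge2\tau\tau'$ and $\tau\varphi(\tau)/\varphi(1)\le e^{-(\tau-1)^2/2}$. The result is
$$k\le e^{C/\nu}\max_{\tau,\tau'}\ e^{-(\tau-1)^2/2-(\tau'-1)^2/2}\,\frac{G_{\tau\tau'}(q)}{\sqrt{1-q^2}},\qquad
G_b(q)=\frac{e^{bq/(1+q)}+e^{-bq/(1-q)}}2,$$
where $\tau,\tau'$ range within $C/\nu$ of $1/r,1/r'$.

The function $G_b$ is even and extends continuously to $q=\pm1$. We claim that $G_1<1$ on $(0,1]$. With $u=q/(1+q)$ we have $2G_1=e^u+e^{-u/(1-2u)}$. Its derivative in $u$ has the sign of $u+u/(1-2u)+2\log(1-2u)$. This expression vanishes at $0$ and has derivative $1-4t+t^2$, where $t=1/(1-2u)\ge1$. So it is first negative and then positive. Thus $G_1$ decreases from $1$ and then increases to $\sqrt e/2<1$, which proves the claim.

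Near zero, $\log G_b(q)=-(b-b^2/2)q^2+O(q^4)$. By compactness, $G_b(q)\le e^{-cq^2}$ on $[-1,1]$ for all $b$ close to $1$. This fixes $r_0$. For $|q|\le1/2$ we also have $G_b(q)/\sqrt{1-q^2}=\exp((b-1)^2q^2/2+O(q^4))$, and the first term is absorbed by the Gaussian factors in $\tau,\tau'$. On the wide shell, therefore,
\begin{equation}\label{eq:k}
k\le e^{C/\nu-cq^2}(1-q^2)^{-1/2},\qquad\text{and}\qquad k\le e^{C/\nu+Cq^4}\ \text{ if }|q|\le\tfrac12 .
\end{equation}
Under $\gamma\otimes\gamma$, the cosine $q$ is independent of the radii and has density at most $\sqrt\nu(1-q^2)^{(\nu-3)/2}$. Bound two factors of $k^N$ by $\max w^2\le N^C$ and the others by \eqref{eq:k}. Since $\nu-3\ge N-2$,
\begin{equation}\label{eq:overlap}
k^N\sqrt\nu\,(1-q^2)^{(\nu-3)/2}\le N^Ce^{-cNq^2}.
\end{equation}

\emph{Step 4: tails.} Let $W_1$ be $W$ restricted to the wide shell. Let $T$ be the Ornstein--Uhlenbeck operator with correlation $\sqrt\rho$. It is self-adjoint on $L^2(\gamma)$ and satisfies $TY_F=\rho Y_F$. The quantity $\E\|TW_1\|_2^2$ is the mean of $k^N$ over $\rho$-correlated Gaussian pairs, restricted to the wide shell. There the density of such a pair relative to $\gamma\otimes\gamma$ is at most $\exp(C\nu(\rho^2+\rho|q|))$. For a large constant $C_1$, pairs with $|q|>C_1\rho$ contribute at most $N^C$, by \eqref{eq:overlap}. On the other pairs $k^N\le Ce^{CN\rho^4}$, by \eqref{eq:k}, provided $\rho\le1/(2C_1)$.

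By Markov's inequality, with probability tending to one, $\|TW_1\|_2\le N^Ce^{CN\rho^4}$ for all such $\rho$ that are multiples of $1/N$. For $\fro F=1$ we have $\int e^{|Y_F|/4}d\gamma\le C$. The Jensen and Cauchy--Schwarz inequalities now give, for all such $F$ at once,
$$\int e^{\rho|Y_F|/8}W_1\,d\gamma\le\int\big(Te^{|Y_F|/8}\big)W_1\,d\gamma\le C\|TW_1\|_2\le N^Ce^{CN\rho^4}.$$
Take $\rho$ close to a small multiple of $(t/N)^{1/3}$ and add the mass outside the wide shell. This proves (v) once we know that $\mu(1)\ge c$, which Step 7 provides.

\emph{Step 5: terms involving three or more columns.} On the thin shell put $h_j=w(v_j\cdot g)/m(r)-1$, which has mean zero over $v_j$. The Hoeffding decomposition of $W$ is
$$W=m(r)^N\Big(1+\sum_jh_j+\sum_{i<j}h_ih_j\Big)+W_{\ge3}.$$
With $\beta=k/(m(r)m(r'))-1$, orthogonality gives
$$\E[W_{\ge3}(g)W_{\ge3}(g')]=\big(m(r)m(r')\big)^N\sum_{j\ge3}\binom Nj\beta^j.$$
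If $|q|\le\delta$, the sign-averaged form of \eqref{eq:fq} gives $\beta=\Ot(\nu^{-2})$, because $y^2-1=O(\delta)$ wherever $w(ry)\neq0$. The right side is then $\Ot(\nu^{-3})$. If $|q|>\delta$, it is at most $k^N+N^C$ in absolute value, and its integral over these pairs is negligible by \eqref{eq:overlap}. Finally, $\langle gg^T-I,g'g'^T-I\rangle=\Ot(\nu)$ when $|q|\le\delta$. Hence
$$\E\Big\|\int_{\rm thin}(gg^T-I)^{\otimes\ell}\,W_{\ge3}\,d\gamma\Big\|_{\mathrm F}^2=\Ot(\nu^{\ell-3}),\qquad\ell=0,1,2.$$
Since $Y_F^\ell=\langle F^{\otimes\ell},(gg^T-I)^{\otimes\ell}\rangle$, with probability tending to one $W_{\ge3}$ contributes $\Ot(\nu^{-1/2})$ to $\mu(Y_F^\ell)$, for all $\fro F\le1$ at once.

\emph{Step 6: terms involving one or two columns.} Fix $V$ as in Step 1 and a radius $r$ in the thin shell. Let $\sigma$ denote the average over $\omega$. Let $F_0$ be a symmetric $\nu\times\nu$ matrix with $\fro{F_0}\le1$, orthogonal to $I$ and to every $v_jv_j^T$. Put $Y_0=\omega^TF_0\omega$. We claim that for $\ell=0,1,2$,
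\begin{equation}\label{eq:low}
\sigma\Big[Y_0^\ell\Big(\sum_jh_j+\sum_{i<j}h_ih_j\Big)\Big]=\sigma[Y_0^\ell]\,\Theta(r)+\Ot(\nu^{-1/2}),\qquad\Theta(r)=\sum_{i<j}\sigma[h_ih_j].
\end{equation}

For a set $J$ of one or two indices, let $\Pi$ project onto the span of $\{v_j:j\in J\}$. Put $a_1=\fro{\Pi F_0\Pi}$, $a_2=\fro{F_0\Pi}$ and $\chi=a_1+a_2^2+1/\nu$. For a singleton $a_1=0$, and for a pair $a_1\le C|v_i^TF_0v_j|$. As $\fro{F_0V}$ and $\fro{V^TF_0V}$ are bounded,
\begin{equation}\label{eq:sums}
\sum_{\text{singletons}}\chi=O(1),\qquad\sum_{\text{pairs}}\chi=O(\nu),\qquad\sum_{\text{pairs}}a_1^2=O(1).
\end{equation}
Write $\omega=u+\sqrt\kappa\,\omega'$, where $u=\Pi\omega$, $\kappa=1-|u|^2/\nu$, and $\omega'$ is independent of $u$ and uniform on the sphere of radius $\sqrt\nu$ in $\ker\Pi$. With $Y'=\omega'^TF_0\omega'$,
\begin{align*}
\sigma[Y_0\mid u]&=u^TF_0u+\kappa\,\E Y',\\
\sigma[Y_0^2\mid u]&=(u^TF_0u)^2+2\kappa\,(u^TF_0u)\,\E Y'+4\kappa\,\E(u^TF_0\omega')^2+\kappa^2\,\E Y'^2 .
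\end{align*}
Since $\tr F_0=0$, we have $\E Y'=O(a_1)$ and $\E Y'^2=O(1)$. The quadratic form $\E(u^TF_0\omega')^2$ has norm $O(a_2^2)$. So both conditional moments are even polynomials of degree at most four in the variables $y_j=v_j\cdot\omega$, $j\in J$. Their quadratic coefficients are $O(\chi)$ and their quartic coefficients are $O(a_1^2+\chi/\nu)$. Averaging over $u$ shows that the constant term is $\sigma[Y_0^\ell]+O(\chi)$.

Let $\psi_a=\sigma[y_j^ah_j]$. Then $\psi_0=0$, $\psi_2=O(\delta)$, $\psi_a=0$ for odd $a$, and each $\psi_a$ is $O(1)$. By \eqref{eq:sums}, the singletons contribute $O(\delta)$ to \eqref{eq:low}. For a pair, $(y_i,y_j)$ has density $f_q$ with $q=\Sigma_{ij}$. Values beyond $\log\nu$ contribute a negligible amount, and $\sigma[|h_j|]\le2$. So \eqref{eq:fq} gives
$$\sigma[y_i^ay_j^bh_ih_j]=\psi_a\psi_b+q\,\psi_{a+1}\psi_{b+1}+\tfrac12\big(q^2-\tfrac1\nu\big)(\psi_{a+2}-\psi_a)(\psi_{b+2}-\psi_b)+\Ot(\nu^{-3/2}).$$
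This is $\Ot(\nu^{-3/2})$ when $a+b=2$ and $\Ot(\nu^{-1/2})$ when $a+b=4$. When $a=b=0$ it is $\Ot(\nu^{-2})$, as for $\beta$ in Step 5. Summing with \eqref{eq:sums} proves \eqref{eq:low}.

As functions of $V$, the terms of $\Theta(r)$ are centered and uncorrelated, with second moments $\Ot(\nu^{-4})$. So $\E\Theta(r)^2=\Ot(\nu^{-2})$, and $\int_{\rm thin}|\Theta|\,d\gamma=\Ot(1/\nu)$ with probability tending to one.

\emph{Step 7: conclusion.} Decompose
$$F=t_0I+\sum_jt_jv_jv_j^T+F_0,$$
with $F_0$ orthogonal to the other terms as in Step 6. By Step 1 this decomposition is unique. Put $F'=t_0I+F_0$, and let $\mathcal L$ be the image of the linear map $F\mapsto F'$. The matrix $F'$ still has range in the span of $V$. Moreover $Y_F=Y_{F'}$ on the cube, because $v_jv_j^T$ corresponds to $x_j^2-1$. By \eqref{eq:dist},
\begin{equation}\label{eq:norms}
\fro{F'}^2=\nu t_0^2+\fro{F_0}^2,\qquad\fro F^2\ge(1-o(1))\frac{\nu t_0^2}{1+\alpha}+\fro{F_0}^2 .
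\end{equation}
Suppose $\fro{F'}=1$. Then $Y_{F'}=t_0\sqrt{2\nu}\,s+r^2Y_0$, and the first term is $\Ot(1)$ on the thin shell. Steps 3, 5 and 6 give
$$\mu(Y_{F'}^\ell)=\int_{\rm thin}Y_{F'}^\ell\,m(r)^N\,d\gamma+\Ot(\nu^{-1/2}),\qquad\ell=0,1,2.$$
Under $\gamma$, the variables $r$ and $\omega$ are independent, $\sigma[Y_0]=0$, and $\sigma[Y_0^2]=2\fro{F_0}^2\,\nu/(\nu+2)$. By \eqref{eq:m} and the Berry--Esseen theorem for $s$,
$$\mu(1)=e^{c_\alpha}+\Ot(\nu^{-1/2}),\quad\mu(Y_{F'})=\Ot(\nu^{-1/2}),\quad\frac{\mu(Y_{F'}^2)}{\mu(1)}=\frac{2\nu t_0^2}{1+\alpha}+2\fro{F_0}^2+o(1).$$
Together with \eqref{eq:norms} and $\alpha\le1$, this proves (ii), (iii) and (iv).
\end{proof}

We record some consequences for regular $\Sigma$. By (iii), $\E_Q|z|^2\le2N$. So some vertex has $|z|^2\le2N$, whence $Z\ge e^{-N}$ and
\begin{equation}\label{eq:ztail}
Q(|z|^2>t)\le e^{2N-t/2}.
\end{equation}
For $\fro F=1$ we have $|Y_F|\le|z|^2+\sqrt N$. With (v) this yields
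\begin{equation}\label{eq:subexp}
Q(|Y_F|>t)\le\exp(-tN^{-1/4})\qquad\text{for all }t\ge N^{1/4}\log^2N.
\end{equation}
Put $s_N=N^{-1/4}/\log^3N$. Use $|e^y-1-y-y^2/2|\le|y|^3e^{|y|}$ and split at the threshold in \eqref{eq:subexp}. Uniformly over $\fro F\le s_N$, we obtain
\begin{equation}\label{eq:mgf}
\E_Qe^{Y_F}=1+\E_QY_F+\tfrac12\E_QY_F^2+o(\fro F^2),\qquad\E_Qe^{|Y_F|}\le1+C\fro F.
\end{equation}

\subsection{The approximation error}

We can now answer the first question. The same relaxation also solves the inference problem.

\begin{thm}\label{thm:approx}
For typical models $P=P_{\theta^*}$, with mean parameter $\eta^*$ and matrix $\Sigma$,
\begin{gather*}
\KL(P\,\|\,Q_\Sigma)=\Ot(1/p),\\
A(\theta^*)=B(\theta^*)+c_\alpha+\Ot(p^{-1/2}),\qquad|\nabla B(\theta^*)-\eta^*|=\Ot(p^{-1/2}).
\end{gather*}
\end{thm}
\begin{proof}
Let $\Sigma$ be regular. On the sphere $\fro F=10e_N$ in $\mathcal L$, Lemma \ref{lem:reg} and \eqref{eq:mgf} give
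$$e^{\Phi(F)}\ge1-10e_N^2+(25-o(1))e_N^2>1.$$
As $\Phi$ is convex and $\Phi(0)=0$, it attains its minimum over $\mathcal L$ at some $F_*$ with $\fro{F_*}\le10e_N$. By (iv), this is a minimum over all symmetric matrices. The gradient vanishes there, so the Ising model
\begin{equation}\label{eq:P}
P=Q\exp\big(Y_{F_*}-\Phi(F_*)\big)
\end{equation}
gives mean zero to every $Y_F$. Thus $\Sigma$ lies in the interior of $\mathcal M$ and $P$ is its model. By Jensen's inequality,
$$\KL(P\|Q)=-\Phi(F_*)\le-\E_QY_{F_*}\le10e_N^2 .$$

The entropy of $P$ on $\{-1,1\}^N$ is $\log Z+N/2-\KL(P\|Q)$. By (ii),
$$A(\theta^*)=\langle\theta^*,\eta^*\rangle+p\log2+\tfrac12\log\det\Sigma+c_\alpha+\Ot(p^{-1/2}).$$
In \eqref{eq:B} at $\theta^*$, moving from $\Sigma$ to a feasible $\Sigma^{1/2}(I+D)\Sigma^{1/2}$ changes the objective by
$$\langle F_*,D\rangle-\tfrac12\big(\tr D-\log\det(I+D)\big).$$
For $\fro D\le1/2$ this is at most $\fro{F_*}\fro D-\fro D^2/6$. By concavity, the maximizer has $\fro D\le6\fro{F_*}$ and gains $O(e_N^2)$. The maximizer is $\nabla B(\theta^*)$, and $\|\Sigma\|\le C$. Both remaining claims follow.
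\end{proof}

The bounds on quadratic forms pass to the true model. By \eqref{eq:mgf}, \eqref{eq:P} and the Cauchy--Schwarz inequality, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:transfer}
P(\mathcal A)\le2\sqrt{Q(\mathcal A)}.
\end{equation}
By \eqref{eq:subexp}, $P/Q=1+o(1)$ outside an event of negligible probability under both laws. Since $|Y_F|\le3N^6\fro F$, we get $\E_PY_F^2\le(2+o(1))\fro F^2$. As $\E_PY_F=0$, the argument for \eqref{eq:mgf} now gives
\begin{equation}\label{eq:mgfP}
\log\E_Pe^{Y_F}\le(1+o(1))\fro F^2\qquad\text{uniformly over }\fro F\le s_N.
\end{equation}

\subsection{The estimation error}

Fix a regular $\Sigma$ and draw $\mathcal D$ from its model $P$. Put $z_i=\Sigma^{-1/2}x^{(i)}$ and
$$\Delta=\frac1n\sum_iz_iz_i^T-I,\qquad\xi=\sqrt{N/n}\,\log N,$$
so that $\hat\Sigma=\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$. The variance bound for $Y_I$ gives
\begin{equation}\label{eq:delta}
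n\,\E\fro\Delta^2=\E_P|z|^4-N=(1+o(1))N^2 .
\end{equation}
Let $p^{1+\epsilon}\le n\le\exp(p^{1-\epsilon})$. By \eqref{eq:ztail} and \eqref{eq:transfer}, truncating at $|z_i|^2\le20N$ changes the sample with negligible probability, and shifts the mean of $\Delta$ by at most $e^{-N}$. The truncated summands have norm and matrix variance $O(N)$. The matrix Bernstein inequality \cite{tropp} bounds the probability that their average deviates by $\xi/2$ by $2Ne^{-c\log^2N}$. Thus $\|\Delta\|\le\xi$ except with negligible probability.

The lower bound will need a Gaussian counterpart of $\Delta$. On the $d$-dimensional space of symmetric matrices $E$ with zero diagonal, put $\|E\|_\Sigma=\fro{\Sigma^{-1/2}E\Sigma^{-1/2}}$. Let $\Gamma_\Sigma$ be the Gaussian density proportional to $\exp(-n\|E\|_\Sigma^2/4)$, and let $h_n(\Sigma)$ be its differential entropy. Draw $E\sim\Gamma_\Sigma$ independently of $\mathcal D$ and put $\Xi=\Sigma^{-1/2}E\Sigma^{-1/2}$. Each $\langle F,\Xi\rangle$ is a centered Gaussian with variance at most $2\fro F^2/n$. By a net argument, $\|\Xi\|\le\xi$ except with negligible probability. Let $\mathcal E$ be the event that both $\|\Delta\|$ and $\|\Xi\|$ are at most $\xi$.

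The matrix $F(\Delta)$ need not be small enough for \eqref{eq:mgf}. We get around this by averaging over the sample first.

\begin{lem}\label{lem:anneal}
Fix $\epsilon>0$. Uniformly over regular $\Sigma$ and $p^{7/4+\epsilon}\le n\le p^3$,
$$\E[\Phi(F(\Delta))\mid\mathcal E]\le(1+o(1))\frac{N^2}{4n},\qquad\E[\Phi(F(\Delta+\Xi))\mid\mathcal E]\le(1+o(1))\frac{N^2}{2n}.$$
\end{lem}
\begin{proof}
Let $D=\Delta+j\Xi$ with $j\in\{0,1\}$. We have $F(D)=(D-M)/2$, where $M=D^2(I+D)^{-1}$. On $\mathcal E$, $\fro M=\Ot(N^{3/2}/n)$. Put $a=1/\log N$ and $b=1/(2-2a)$. By convexity,
$$\Phi(F(D))\le(1-a)\,\Phi(bD)+a\,\Phi\big(-M/(2a)\big).$$
Since $n\ge p^{7/4+\epsilon}$, we have $\fro M/a\le s_N$. By \eqref{eq:mgf}, the last term is at most $e_N\fro M+\fro M^2/a=o(N^2/n)$.

For the first term, fix a point with $|z|^2\le20N$ and put $F_z=zz^T-I$. Then
$$Y_D(z)=\frac1n\sum_iY_{F_z}(z_i)+j\langle F_z,\Xi\rangle .$$
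As $\fro{F_z}/n\le s_N$, independence and \eqref{eq:mgfP} give
$$\E_{\mathcal D,\Xi}\,e^{bY_D(z)}\le\exp\Big((1+j+o(1))\frac{\fro{F_z}^2}{4n}\Big).$$
Here $\fro{F_z}^2\le|z|^4+N\le N^2+N+21N|Y_I(z)|$. By \eqref{eq:mgf},
$$\E_Q\exp(CN|Y_I|/n)\le1+CN^{3/2}/n .$$
On $\mathcal E$, the points with $|z|^2>20N$ contribute at most $e^{-N}$ to $\E_Qe^{bY_D}$, by \eqref{eq:ztail}. Since $\mathcal E$ fails with negligible probability,
$$\E\big[e^{\Phi(bD)}\mid\mathcal E\big]\le\exp\big((1+j+o(1))N^2/(4n)\big).$$
Jensen's inequality completes the proof.
\end{proof}

We come to the main result. An \emph{estimator} is any rule that maps $\mathcal D$ to a distribution on $\{-1,1\}^p$. It may depend on $\pi$, it need not return an Ising model, and its running time is unrestricted.

\begin{thm}\label{thm:main}
Fix $\epsilon>0$ and let $p^{7/4+\epsilon}\le n\le p^{3-\epsilon}$.
\begin{enumerate}
\item[(a)] For typical models, Algorithm \ref{alg} satisfies
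$$\E\KL(P_{\theta^*}\|P_{\hat\theta^n})=(1+o(1))\frac d{2n}.$$
\item[(b)] For every sequence of estimators $\widetilde P$ and every fixed $a>0$, the set of models with $\E\KL(P_{\theta^*}\|\widetilde P)\le(1-a)\,d/(2n)$ has $\pi$-probability tending to zero.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Upper bound in (a).} Let $\Sigma$ be regular. On $\mathcal E$ the algorithm returns $Q_{\hat\Sigma}$. Since $\E_PY_F=0$, Lemma \ref{lem:closed} gives
$$\KL(P\|Q_{\hat\Sigma})=\KL(P\|Q_\Sigma)+\Phi(F(\Delta)).$$
The first term is $\Ot(1/p)=o(d/n)$. By Lemma \ref{lem:anneal}, the second has conditional mean at most $(1+o(1))d/(2n)$. Off $\mathcal E$ the loss is at most $N^C$, because of the test in the algorithm, so this event contributes a negligible amount. The matching lower bound in (a) will follow from (b), by letting $a$ tend to zero slowly.

\emph{Mutual information.} Let $S$ be any set of regular matrices with $\pi(S)\ge1/p$. Draw $\Sigma$ from $\pi$ conditioned on $S$, and then $\mathcal D$ from its model $P$. Let $I_n$ be the mutual information of $\Sigma$ and $\mathcal D$. We show that, uniformly in $S$,
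\begin{equation}\label{eq:info}
I_n=-\E\log\pi(\Sigma)-\E h_n(\Sigma)+o(d).
\end{equation}
For regular $\Sigma$, both $|\log\pi(\Sigma)|$ and $|h_n(\Sigma)|$ are at most $N^C$. So events of negligible probability do not affect their expectations.

We first bound $I_n$ from below. The differential entropy of $\Sigma$ is $-\E\log\pi(\Sigma)+\log\pi(S)$. Its conditional entropy is at most $-\E\log q(\Sigma\mid\mathcal D)$, for any conditional density $q$. Take for $q$ the equal mixture of $\Gamma_{\hat\Sigma}(\,\cdot-\hat\Sigma)$ and the uniform density on $[-1,1]^d$, using only the latter if $\hat\Sigma$ is singular. Then $-\log q\le d+1$ always. When $\|\Delta\|\le\xi$, the norms $\|\cdot\|_{\hat\Sigma}$ and $\|\cdot\|_\Sigma$ agree up to a factor $1+o(1)$. Hence $h_n(\hat\Sigma)=h_n(\Sigma)+o(d)$, and
$$-\log q(\Sigma\mid\mathcal D)\le h_n(\Sigma)-\frac d2+(1+o(1))\frac n4\fro\Delta^2+o(d).$$
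By \eqref{eq:delta}, the two middle terms cancel in expectation up to $o(d)$. This proves the lower bound in \eqref{eq:info}.

For the upper bound, recall that $I_n\le\E\log(P^{\otimes n}(\mathcal D)/\bar Q(\mathcal D))$ for any fixed law $\bar Q$ on samples. Take
$$\bar Q=\int Q_{\Sigma'}^{\otimes n}\,\pi(\Sigma')\,d\Sigma'.$$
Then $-\log\bar Q\le N^C$ everywhere, so we may assume $\|\Delta\|\le\xi$. Given $\Sigma$ and $\mathcal D$, let
$$\Sigma'=\Sigma^{1/2}(I+D)\Sigma^{1/2},\qquad D=\Delta+\Xi,$$
with $\Xi$ conditioned on $\|\Xi\|\le\xi$. This is a random point of $\SDEF_1$ with differential entropy $h_n(\Sigma)+o(1)$. It satisfies $\log\pi(\Sigma')=\log\pi(\Sigma)+O(N^2\xi)$. Jensen's inequality with respect to its law gives
$$\log\bar Q(\mathcal D)\ge\E_\Xi\log Q_{\Sigma'}^{\otimes n}(\mathcal D)+\log\pi(\Sigma)+h_n(\Sigma)-o(d).$$
By Lemma \ref{lem:closed},
$$\log Q_{\Sigma'}^{\otimes n}(\mathcal D)-\log Q_\Sigma^{\otimes n}(\mathcal D)=n\langle F(D),\Delta\rangle-n\,\Phi(F(D)).$$
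On $\mathcal E$ we have $\langle F(D),\Delta\rangle=\frac12\fro\Delta^2+\frac12\langle\Xi,\Delta\rangle+O(N\xi^3)$. The middle term has mean zero by symmetry. By \eqref{eq:delta}, $n\langle F(D),\Delta\rangle$ therefore has conditional mean $(1+o(1))N^2/2$. By Lemma \ref{lem:anneal}, the conditional mean of $n\Phi(F(D))$ is at most $(1+o(1))N^2/2$. So the difference has mean at least $-o(d)$. Finally,
$$\E\log\frac{P^{\otimes n}(\mathcal D)}{Q_\Sigma^{\otimes n}(\mathcal D)}=n\,\E\KL(P\|Q_\Sigma)=\Ot(n/p)=o(d).$$
This log-ratio is bounded by $N^C$, so conditioning on $\mathcal E$ does not affect its mean. Adding these estimates proves \eqref{eq:info}.

\emph{Proof of (b).} Suppose that along a subsequence the regular models with risk at most $(1-a)d/(2n)$ form a set $S$ with $\pi(S)\ge1/p$. Under the conditioned prior, the average risk of any estimator is at least that of the posterior predictive law. The latter equals
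$$H(x^{(n+1)}\mid x^{(1)},\dots,x^{(n)})-H(x^{(n+1)}\mid\Sigma)=I_{n+1}-I_n .$$
By exchangeability this is nonincreasing in $n$. Put $n'=\lceil(1+a)n\rceil$. Formula \eqref{eq:info} also holds at $n'$, with $\epsilon/2$ in place of $\epsilon$, and $h_n-h_{n'}=\frac d2\log(n'/n)$. Therefore
$$I_{n+1}-I_n\ge\frac{I_{n'}-I_n}{n'-n}=\Big(\frac{\log(1+a)}a+o(1)\Big)\frac d{2n}.$$
Since $\log(1+a)/a>1-a$, this contradicts the definition of $S$.
\end{proof}

\section{Comparison with pseudo-likelihood}

Kolar and Xing \cite{kx} compared the surrogate with nodewise logistic regression by simulation. For volume-typical models the comparison can be settled by proof. Write $\|\theta\|_1=\sum_{1\le u<v\le p}|\theta_{uv}|$. The method of \cite{rwl} minimizes, for each node $u$,
\begin{equation}\label{eq:pl}
-\frac1n\sum_i\log P_\theta\big(x^{(i)}_u\mid x^{(i)}_{-u}\big)+\lambda\sum_{v\ne0,u}|\theta_{uv}| .
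\end{equation}
This gives two estimates of each coupling. Let $\tilde\theta$ keep either one, for example the smaller or the larger in absolute value.

\begin{thm}\label{thm:pl}
Let $\nu=N+1$, fix $0<\epsilon<1$, and let $n\le\exp(p^{1-\epsilon})$. There is an absolute constant $c_0>0$ for which the following holds. Typical models have $\|\theta^*\|_1\ge cp^3/\log^2p$, and with probability tending to one over the sample:
\begin{enumerate}
\item[(a)] if $n\ge p^{1+\epsilon}$, then $\|\hat\theta^n-\theta^*\|_1=o(\|\theta^*\|_1)$;
\item[(b)] for every nonempty family of sets of nodes $J$ with $1\le|J|\le c_0p$, the objective $\sum_J\sum_i\log P_\theta(x^{(i)}_J\mid x^{(i)}_{-J})$ has no maximizer;
\item[(c)] for every $\lambda\ge\exp(-p^{1-\epsilon})$ and all minimizers of \eqref{eq:pl}, $\|\tilde\theta-\theta^*\|_1=(1+o(1))\|\theta^*\|_1$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $K=\Sigma^{-1}$. For a set $J$ of size $k$, the matrix $(K_{JJ})^{-1}$ is the Gram matrix of the vectors $v_j$, $j\in J$, projected onto the orthogonal complement of the other columns. That complement has dimension $k+1$. Write the $v_j$ as normalized Gaussian vectors; with probability tending to one, all their squared lengths exceed $\nu/2$. A standard Gaussian $(k+1)\times k$ matrix has norm above $2\sqrt{k+1}+t$ with probability at most $e^{-t^2/2}$. Take $t^2=6k\log(eN/k)$ and a union bound over $J$. With probability tending to one,
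\begin{equation}\label{eq:sparse}
y^TKy\ge\frac{cN}{\log(eN/k)}\quad\text{for all }y\in\{0,\pm1\}^N\text{ with }k\ge1\text{ nonzero entries}.
\end{equation}

For $k=1$ the same description shows that $1/K_{jj}$ has the law $\mathrm{Beta}(1,\nu/2-1)$, so $\E\sqrt{K_{jj}}=O(\sqrt N)$. For $k=2$ it shows that $|K_{uv}|/\sqrt{K_{uu}K_{vv}}$ is the absolute cosine between two independent uniform directions in $\mathbb R^3$. This is uniform on $[0,1]$. By Markov's inequality, with probability tending to one it exceeds $1/\log N$ for at least half of the pairs. Using \eqref{eq:sparse} with $k=1$, typical models satisfy
\begin{equation}\label{eq:K}
\Big(\sum_j\sqrt{K_{jj}}\Big)^2\le N^3\log N,\qquad\sum_{1\le u<v\le p}|K_{uv}|\ge\frac{cN^3}{\log^2N}.
\end{equation}

(a) For any symmetric $F$, the $(u,v)$ entry of $K^{1/2}FK^{1/2}$ is at most $\|F\|\sqrt{K_{uu}K_{vv}}$ in absolute value. By \eqref{eq:P}, $\theta^*$ is the off-diagonal part of $-K+2K^{1/2}F_*K^{1/2}$. So \eqref{eq:K} gives the lower bound on $\|\theta^*\|_1$. When $\|\Delta\|\le\xi$, the estimate $\hat\theta^n$ has the same form with $F(\Delta)$ in place of $F_*$. The relative error is therefore $O((\xi+e_N)\log^3N)=o(1)$.

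(b) We show that each observation is far more probable than every configuration near it. Put $T=I-2F_*$, so that $P\propto\exp(-z^TTz/2)$ and $\|T-I\|=o(1)$. Flipping $k$ spins takes $x$ to $x-2y$, with $y$ as in \eqref{eq:sparse}. With $b=K^{1/2}y$,
$$\log\frac{P(x)}{P(x-2y)}=2\,(b^TTb-b^TTz).$$
This is at least $|b|^2$ unless $|b^TTz|>|b|^2/4$. In that case $Y_F\ge|b|^2/20-1$, where $F$ is the projection onto the line through $Tb$. By Lemma \ref{lem:reg}(v), \eqref{eq:transfer} and \eqref{eq:sparse}, for fixed $y$ this has probability at most
$$N^C\exp\big(-cN/\log^{4/3}(eN/k)\big).$$
There are at most $(2eN/k)^k$ choices of $y$. If $c_0$ is small enough, the sum over $k\le c_0N$ is at most $\exp(-cN/\log^{4/3}N)$, which is $o(1/n)$. So with probability tending to one,
\begin{equation}\label{eq:frozen}
\log\frac{P(x^{(i)})}{P(x')}\ge\frac{cN}{\log N}
\end{equation}
for every $i$ and every $x'\ne x^{(i)}$ within Hamming distance $c_0p$ of $x^{(i)}$. Along $\theta=t\theta^*$ with $t\to\infty$, every conditional probability in (b) then tends to one. The objective thus has supremum zero, and it is negative at every finite $\theta$.

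(c) Take $t=p^{-\epsilon/2}$. By \eqref{eq:frozen}, the loss in \eqref{eq:pl} at $t\theta^*$ is at most $\exp(-ctN/\log N)\le\lambda$. The loss is nonnegative, so the couplings of any minimizer have $\ell_1$ norm at most $1+t\sum_{v\neq0,u}|\theta^*_{uv}|$. Summing over $u$ gives $\|\tilde\theta\|_1\le p+2t\|\theta^*\|_1=o(\|\theta^*\|_1)$.
\end{proof}

\section{Conclusion}

We have analyzed the log-determinant surrogate likelihood, without ridge or penalty, on Ising models that are typical for the volume of the marginal polytope. Its approximation error vanishes as $p$ grows. For $p^{7/4+\epsilon}\le n\le p^{3-\epsilon}$ its risk is optimal to first order, so neither the exact likelihood nor a tighter outer bound can improve the leading term. In these models each observed spin is essentially determined by the others. The pseudo-likelihood therefore fails to fix the scale of the couplings, while the second moments still determine it.

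The results have definite limits. Typical models are dense, and our theorems say nothing about the approximation error on sparse graphs, which form a set of volume zero. We do not know the exact range of $n$ on which Theorem \ref{thm:main} holds. Theorem \ref{thm:pl}(c) does not cover positive penalties below $\exp(-p^{1-\epsilon})$.

\end{document}
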